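# A Square-Root Law for the Complexity of Convex Stochastic Problems of Bolza Type in Discrete Time

Claude

*Autonomous unpublished manuscript*

We study the work needed to solve a convex stochastic problem of Bolza type with $T$ periods, linear dynamics and $m$ bounded controls per period, when the information process is arbitrary and accessible only by conditional simulation. We assume bounded costs and constraint functions, computable relatively complete recourse and strict feasibility, but no smoothness or independence. We construct a feasible, nearly optimal randomized policy using $\exp(O(\sqrt{mT}\,\lambda^2))$ operations, where $\lambda$ is logarithmic in $mT$, the relative accuracy and the relative feasibility margin. For fixed $m$, and inverse-polynomial accuracy and margin, this is subexponential in the horizon. The square root is optimal: for $m\le T$ and unrestricted state dimension, every method needs $\exp(\Omega(\sqrt{mT}/\log mT))$ simulations at accuracy of order $1/mT$.

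## 1. INTRODUCTION

Rockafellar and Wets [13] formulated a problem of Bolza type in which a finite-dimensional state is steered under an arbitrary increasing family of $\sigma$-fields. They characterized its solutions by a stochastic Euler–Lagrange relation. Like the equations of dynamic programming, that relation ties each period to a conditional expectation over the next. Solving it backwards nests $T$ conditional expectations, and if each must be estimated by simulation the work is exponential in $T$. We shall show that convexity allows the depth of nesting to be cut to about $\sqrt T$, and that in general no method does substantially better.

Let $\xi_1,\dots,\xi_T$ be random variables with values in standard Borel spaces. Write $\xi^t=(\xi_1,\dots,\xi_t)$ and $\mathcal G_t=\sigma(\xi^t)$. We fix regular conditional distributions of $\xi_{t+1}$ given $\xi^t$ and use them to define $E^t$, the conditional expectation given $\mathcal G_t$, at every history. We take the problem in control form, with $x_0\in\mathbb R^n$ given:

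$(P_{\rm sto})$ minimize, over all $\mathcal G_t$-measurable controls $u_t\in[0,1]^m$, the functional

$$E\Big\{\sum_{t=1}^T L_t(\omega,x_{t-1},\Delta x_t)\Big\}\tag{1.1}$$

subject to

$$\Delta x_t:=x_t-x_{t-1}=A_t(\omega)x_{t-1}+B_t(\omega)u_t+c_t(\omega),\qquad g_t(\omega,x_{t-1},\Delta x_t)\le0.\tag{1.2}$$

The data of period $t$ are measurable functions of $\xi^t$ and their other arguments. The functions $L_t(\omega,\cdot,\cdot)$ and $g_t(\omega,\cdot,\cdot)$ are convex. We assume

$$|L_t|\le R,\qquad |g_t|\le R\tag{1.3}$$

along every trajectory generated by controls in the cube. The choice $m=n$, $A_t=-I$, $B_t=I$, $c_t=0$ gives the problem in which the states themselves are selected from a cube. We omit the function of the expected endpoints that is allowed in [13].

The law of the observations is not assumed known. A *draw* takes a history $\xi^t$ and returns an independent sample of $\xi_{t+1}$ from its conditional distribution. An *operation* is a draw, an evaluation of the data, the generation of a uniform random number, or an arithmetic operation on real numbers, exponentials and logarithms included. We count the update of a state vector as one operation. Charging for it in full would multiply our upper bounds by a polynomial in $n$ and $m$.

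Our main result, Theorem 3, assumes computable relatively complete recourse and strict feasibility with margin $r$. It gives a feasible randomized policy whose expected cost is within $\varepsilon$ of the optimum, at a cost of

$$\exp\Big(C\sqrt{mT}\,\log^2\frac{2mTR^2}{r\varepsilon}\Big)\tag{1.4}$$

operations per scenario. Here and below $C$ and $c$ denote positive absolute constants, and logarithms are natural. Theorem 4 shows that, for $m\le T$ and unrestricted $n$, at least $\exp(c\sqrt{mT}/\log mT)$ draws are needed at accuracy $1/(10mT)$. At that accuracy, with $R=r=1$, the worst-case complexity is therefore

$$\exp\big((mT)^{1/2+o(1)}\big).$$

Shapiro and Nemirovski [16] argued, from the size of sampled scenario trees, that multistage problems are in general intractable. The general bounds obtained since then are, as far as we know, all at least exponential in $T$ at fixed total error. Dynamic stochastic approximation [7] needs $(T/\varepsilon)^{O(T)}$ samples. Multilevel estimators of nested expectations [14] lower the power of $1/\varepsilon$ but retain a factor exponential in the number of nests. The method of Zhang and Jaillet [18] uses of order $T\min\{e^{C/\eta^2},(C/\eta)^{2T}\}$ oracle calls for total error $\eta T$, so it escapes the exponential only when the error grows with $T$.

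Better bounds are known under special structure, such as optimal stopping at fixed accuracy [3], or stagewise independence with fixed state dimension [8]. Barrier methods for multistage programs [19] have iteration bounds that involve the size of the scenario tree.

Our method is policy iteration with an entropy penalty whose weight, the temperature, is lowered geometrically. It rests on two estimates that hold uniformly over all histories.

The first bounds the curvature of the regularized values in the temperature. It is a nonanticipative version of the log-concavity estimate behind simulated annealing for deterministic convex problems [5, 9], which is closely related to interior-point path following [1].

The second says that policy iteration converges quadratically in a neighborhood whose size does not depend on the horizon. The link between policy iteration and Newton's method is classical [12], and local quadratic convergence with an entropy penalty is proved in [2] with constants that depend on the discount factor. To remove such dependence we use a quadratic variation bound, in the spirit of the theory of quadratic backward equations [17].

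Implementing successive policy improvements by nested simulation is a familiar device [6]. The lower bound borrows ideas from secret sharing [15] and interactive proofs [10].

The case of exact conditional expectations is treated first, in Sections 2 and 3. It also yields a bound on the value of information in the sense of [13, (1.16)]. Simulation and constraints enter in Section 4, and the lower bound is proved in Section 5.

## 2. THE REGULARIZED PROBLEM

It is convenient to make the decisions one coordinate at a time. We list the components of each control consecutively and insert trivial observations between them. After the states are eliminated, a problem without the constraints $g_t\le0$ takes the following form, with $N=mT$:

$(P)$ minimize $E\{f(\omega,u_1,\dots,u_N)\}$ over all $\mathcal G_t$-measurable $u_t\in[0,1]$, $t=1,\dots,N$.

Here $f$ is a measurable function of $(\xi^N,u)$, convex in $u$, and normalized so that

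$$0\le f\le1\quad\text{on }\Omega\times[0,1]^N.\tag{2.1}$$

Nothing else will be assumed about $f$. We suppress the argument $\omega$.

Fix $\gamma\in(0,\frac12)$ and a positive integer $G$. Divide $I=[\gamma,1-\gamma]$ into $G$ equal cells and let $\Gamma$ be the set of their midpoints. For $u\in I^N$, let $[u]\in\Gamma^N$ be obtained by rounding each coordinate to the midpoint of its cell.

Any segment in $I^N$ can be prolonged by $\gamma$, in the maximum norm, within the unit cube. By convexity and (2.1), $f$ is therefore Lipschitz on $I^N$ with constant $1/\gamma$ in that norm. Hence

$$|f([u])-f(u)|\le\kappa:=1/(2G\gamma)\quad\text{for }u\in I^N.\tag{2.2}$$

Moving towards the center of the cube also gives

$$f(\gamma\mathbf 1+(1-2\gamma)u)\le f(u)+2\gamma\quad\text{for }u\in[0,1]^N.\tag{2.3}$$

For probability vectors $\rho,\rho'$ on $\Gamma$ and a function $W$ on $\Gamma$, write

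$$\langle\rho,W\rangle=\sum_a\rho(a)W(a),\qquad D(\rho\|\rho')=\sum_a\rho(a)\log\frac{\rho(a)}{\rho'(a)}.$$

Let $H(\rho)\in[0,\log G]$ be the relative entropy of $\rho$ with respect to the uniform vector. For $\tau>0$ define

$$S_\tau W=-\tau\log\Big(\frac1G\sum_a e^{-W(a)/\tau}\Big),$$

and let $\rho^{\tau,W}$ be the probability vector proportional to $e^{-W/\tau}$. Direct substitution yields

$$\langle\rho,W\rangle+\tau H(\rho)=S_\tau W+\tau D(\rho\|\rho^{\tau,W}).\tag{2.4}$$

Thus $S_\tau W$ is the minimum of the left side over $\rho$.

The *regularized values* are the $\mathcal G_t$-measurable functions $W^\tau_t$ on $\Gamma^t$ and $V^\tau_t$ on $\Gamma^{t-1}$ given by

$$W^\tau_N=f,\qquad V^\tau_t(h)=S_\tau W^\tau_t(h,\cdot),\qquad W^\tau_{t-1}(h)=E^{t-1}V^\tau_t(h).\tag{2.5}$$

They appear only in the analysis and are never computed.

**PROPOSITION 1.** *Let $0<\theta<1$ and $\tau_\pm=(1\pm\theta)\tau$. Then at every $t$, $\xi^t$ and $h$,*

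$$2V^\tau_t(h)-V^{\tau_+}_t(h)-V^{\tau_-}_t(h)\le2N\theta^2\tau+4\kappa.\tag{2.6}$$

*Proof.* We use the Prékopa–Leindler inequality [11]. It states that if $\lambda_\pm>0$ have sum $1$, and nonnegative integrable functions on $\mathbb R$ satisfy

$$\varphi(\lambda_+w_++\lambda_-w_-)\ge\varphi_+(w_+)^{\lambda_+}\varphi_-(w_-)^{\lambda_-}\quad\text{for all }w_\pm,$$

then $\int\varphi\ge(\int\varphi_+)^{\lambda_+}(\int\varphi_-)^{\lambda_-}$.

Define $\bar S_\tau$ like $S_\tau$, with the average over $\Gamma$ replaced by the Lebesgue average over $I$. Suppose bounded measurable functions $F,F_+,F_-$ on $I$ satisfy

$$F\big(\tfrac12(y_++y_-)\big)\le\tfrac12F_+(y_+)+\tfrac12F_-(y_-)\quad\text{for all }y_\pm\in I.$$

Extend them by $+\infty$ outside $I$. The hypothesis of the inequality then holds for

$$\lambda_\pm=\frac{1\pm\theta}2,\qquad\varphi(w)=e^{-F(w)/\tau},\qquad\varphi_\pm(w)=e^{-F_\pm((1\pm\theta)w)/\tau_\pm}.$$

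Change variables in the integrals of $\varphi_\pm$, take logarithms, and use $\log(1\pm\theta)\le\pm\theta$. This gives

$$\bar S_\tau F-\tfrac12\bar S_{\tau_+}F_+-\tfrac12\bar S_{\tau_-}F_-\le\tfrac12\tau_+\log(1+\theta)+\tfrac12\tau_-\log(1-\theta)\le\theta^2\tau.\tag{2.7}$$

Let $\bar W^\tau_t$ and $\bar V^\tau_t$ be defined by (2.5) with $\bar S_\tau$ in place of $S_\tau$, for decisions in $I$. We claim that for all $h_\pm\in I^t$,

$$\bar W^\tau_t\big(\tfrac12(h_++h_-)\big)\le\tfrac12\bar W^{\tau_+}_t(h_+)+\tfrac12\bar W^{\tau_-}_t(h_-)+(N-t)\theta^2\tau.$$

For $t=N$ this is the convexity of $f$. If it holds for $t$, then (2.7) gives the same inequality for $\bar V_t$ with $N-t+1$ in place of $N-t$. Applying $E^{t-1}$ gives the claim for $t-1$. Taking $h_+=h_-$, we obtain

$$2\bar V^\tau_t-\bar V_t^{\tau_+}-\bar V_t^{\tau_-}\le2N\theta^2\tau.$$

Finally, the continuous recursion started from $f([u])$ reproduces (2.5) on the grid. That recursion is monotone and commutes with the addition of constants. By (2.2), therefore, $|\bar V_t-V_t|\le\kappa$ on the grid at every temperature, and (2.6) follows. □

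**DEFINITION 1.** A *rule* $\pi$ assigns a probability vector $\pi_t(h)$ on $\Gamma$ to each $t$, $\xi^t$ and $h\in\Gamma^{t-1}$. The vector is a measurable function of $\xi^t$ and of a random seed, which is chosen independently at each use. To *execute* the rule is to sample $u_t$ from $\pi_t(u_1,\dots,u_{t-1})$ for $t=1,\dots,N$. The resulting expected value of $f$ is denoted by $J(\pi)$.

With all its internal randomness fixed, a rule produces nonanticipative decisions. Hence $J(\pi)\ge\inf(P)$.

Writing $\mathbf E$ for expectation over the current seed, define

$$\begin{gathered}W^{\pi,\tau}_N=f,\qquad W^{\pi,\tau}_{t-1}(h)=E^{t-1}V^{\pi,\tau}_t(h),\\ V^{\pi,\tau}_t(h)=\mathbf E\big\{\langle\pi_t(h),W^{\pi,\tau}_t(h,\cdot)\rangle+\tau H(\pi_t(h))\big\}.\end{gathered}\tag{2.8}$$

Unlike (2.5), this recursion collapses to a single expectation. Indeed, $W_t^{\pi,\tau}(h)$ is the mean of

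$$f(u)+\tau\sum_{s>t}H\big(\pi_s(u_1,\dots,u_{s-1})\big)\tag{2.9}$$

when $\pi$ is executed after the observations $\xi^t$ and the decisions $h\in\Gamma^t$.

By (2.4) and backward induction, $V^{\pi,\tau}_t\ge V^\tau_t$. We measure the quality of a rule by

$$\operatorname{gap}(\pi,\tau):=\sup_{t,\xi^t,h}\big\{V^{\pi,\tau}_t(h)-V^\tau_t(h)\big\}.$$

**PROPOSITION 2.** *For every rule $\pi$ and $0<\theta<1$,*

$$\operatorname{gap}(\pi,(1-\theta)\tau)\le2\operatorname{gap}(\pi,\tau)+2N\theta^2\tau+4\kappa.$$

*Proof.* For a fixed rule, $V^{\pi,\tau}_t$ is affine in $\tau$. Therefore

$$V_t^{\pi,\tau_-}=2V_t^{\pi,\tau}-V_t^{\pi,\tau_+}\le2\operatorname{gap}(\pi,\tau)+2V_t^\tau-V_t^{\tau_+}.$$

Now apply (2.6). □

## 3. POLICY ITERATION WITH EXACT EXPECTATIONS

Given $0<\varepsilon\le\frac12$, we fix the parameters

$$\gamma=\frac\varepsilon8,\quad\bar\tau=\Big(\frac{\varepsilon}{10N}\Big)^2,\quad G=\Big\lceil\frac{2^{14}}{\varepsilon\bar\tau}\Big\rceil,\quad\theta=\frac1{32\sqrt N},\quad\tau_k=256(1-\theta)^k.\tag{3.1}$$

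Let $K$ be the first index with $\tau_K\le\bar\tau$. Then

$$K\le1+64\sqrt N\log(160N/\varepsilon).\tag{3.2}$$

**THEOREM 1.** *In problem $(P)$, let $\pi^0$ be the rule that always uses the uniform vector. For $k=1,\dots,K$ define*

$$\pi^k_t(h)=\rho^{\tau_k,W},\quad\text{where }W=W_t^{\pi^{k-1},\tau_k}(h,\cdot).\tag{3.3}$$

*Then $J(\pi^K)\le\inf(P)+\varepsilon/2$.*

Each step (3.3) requires only the evaluation of the preceding rule. The number of steps does not depend on the number of scenarios or on their probabilities. With a view to Section 4, we prove the theorem in a form that tolerates errors.

**DEFINITION 2.** A rule $\pi'$ is a *$\delta$-improvement of $\pi$ at temperature $\tau$* if at every $t$, $\xi^t$ and $h$, with $W=W^{\pi,\tau}_t(h,\cdot)$,

$$\mathbf E\big\{\langle\pi'_t(h),W\rangle+\tau H(\pi'_t(h))\big\}\le S_\tau W+\delta.$$

**PROPOSITION 3.** *Suppose $\operatorname{gap}(\pi,\tau)\le\eta\le\tau/4$, and let $\pi'$ be a $\delta$-improvement of $\pi$ at temperature $\tau$. Then*

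$$\operatorname{gap}(\pi',\tau)\le8\eta^2/\tau+6N\delta.\tag{3.4}$$

The essential point is that the first term carries no factor $N$. A separate estimate in each period would give $N\eta^2/\tau$, and the square root in (3.2) would be lost.

*Proof.* We drop $\tau$ from the superscripts. Fix $t$, $\xi^t$ and $h$, and set

$$w=W_t^\pi(h,\cdot)-W_t(h,\cdot),\qquad\sigma=V^\pi_t(h)-V_t(h),\qquad\rho^*=\rho^{\tau,W_t(h,\cdot)}.$$

Both $w$ and $\sigma$ take values in $[0,\eta]$. By (2.4), every probability vector $\rho$ satisfies

$$\langle\rho,W^\pi_t(h,\cdot)\rangle+\tau H(\rho)-V_t(h)=\tau D(\rho\|\rho^*)+\langle\rho,w\rangle.\tag{3.5}$$

The minimum of (3.5) over $\rho$ is at most $\sigma$, by (2.8). It is also at most $\langle\rho^*,w\rangle$.

From now on let $\rho=\pi'_t(h)$, and let $\zeta\ge0$ be the excess of (3.5) over its minimum. Then $\mathbf E\zeta\le\delta$, and

$$\langle\rho,w\rangle\le\sigma+\zeta,\qquad\tau D(\rho\|\rho^*)\le\langle\rho^*-\rho,w\rangle+\zeta.\tag{3.6}$$

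We first bound the relative entropy by the variance of $w$ under $\rho$. Define functions on $\Gamma$ by $s=\sqrt{\rho/\rho^*}$ and $b=(w-\langle\rho,w\rangle)/\tau$. Since $|b|\le\frac14$,

$$(1-s^2)b=(1-s)^2b+2s(1-s)b\le\tfrac12(1-s)^2+4s^2b^2.$$

Moreover, $\log s\ge1-1/s$ for $s>0$, so that

$$D(\rho\|\rho^*)\ge2-2\langle\rho^*,s\rangle=\langle\rho^*,(1-s)^2\rangle.$$

Averaging the pointwise inequality with respect to $\rho^*$, we get

$$\langle\rho^*-\rho,w\rangle\le\frac\tau2D(\rho\|\rho^*)+\frac4\tau\operatorname{Var}_\rho w.$$

Combined with the second inequality in (3.6), this yields

$$\tau D(\rho\|\rho^*)\le\frac8\tau\operatorname{Var}_\rho w+2\zeta.\tag{3.7}$$

Next we make the variances telescope. The function $\psi(z)=2\eta z-z^2$ is concave and increasing on $[0,\eta]$, with slope at most $2\eta$. By the first inequality in (3.6),

$$\langle\rho,\psi(w)\rangle+\operatorname{Var}_\rho w=\psi(\langle\rho,w\rangle)\le\psi(\sigma)+2\eta\zeta.$$

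Multiply by $8/\tau$, add (3.7), and use $16\eta/\tau\le4$. The result is

$$\tau D(\rho\|\rho^*)+\frac8\tau\langle\rho,\psi(w)\rangle\le\frac8\tau\psi(\sigma)+6\zeta.\tag{3.8}$$

We now prove by backward induction that, at all histories,

$$W_t^{\pi'}-W_t\le\frac8\tau\psi(W^\pi_t-W_t)+6(N-t)\delta.\tag{3.9}$$

Both sides vanish for $t=N$. By (2.4) and (2.8),

$$V^{\pi'}_t(h)-V_t(h)=\mathbf E\big\{\tau D(\rho\|\rho^*)+\langle\rho,W_t^{\pi'}(h,\cdot)-W_t(h,\cdot)\rangle\big\}.$$

Thus (3.9) for $t$, together with (3.8), implies

$$V^{\pi'}_t-V_t\le\frac8\tau\psi(V^\pi_t-V_t)+6(N-t+1)\delta.\tag{3.10}$$

Applying $E^{t-1}$ and Jensen's inequality gives (3.9) for $t-1$. Hence (3.10) holds for every $t$. Since $\psi\le\eta^2$, it implies (3.4). □

**PROPOSITION 4.** *Let $\delta=\bar\tau/(6144N)$. Suppose $\pi^0$ is uniform and $\pi^k$ is a $\delta$-improvement of $\pi^{k-1}$ at temperature $\tau_k$ for $k=1,\dots,K$. Then $J(\pi^K)\le\inf(P)+\varepsilon/2$.*

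*Proof.* For $k\le K$ we have $\tau_k\ge\bar\tau/2$. By (3.1), both $4\kappa$ and $6N\delta$ are at most $\bar\tau/1024\le\tau_k/512$. We claim that

$$\operatorname{gap}(\pi^k,\tau_k)\le\tau_k/256.\tag{3.11}$$

For $k=0$ this holds because the uniform rule pays no entropy penalty, so that all the values concerned lie in $[0,1]$. If it holds for some $k<K$, Proposition 2 gives

$$\operatorname{gap}(\pi^k,\tau_{k+1})\le\frac{4+1+1}{512}\,\tau_k\le\frac{\tau_{k+1}}{64}.$$

Proposition 3 then bounds $\operatorname{gap}(\pi^{k+1},\tau_{k+1})$ by $\tau_{k+1}/512+\tau_{k+1}/512$. This proves (3.11).

Take any nonanticipative $u$, shrink it as in (2.3), and round it. The result is a rule whose expected cost is at most $Ef(u)+2\gamma+\kappa$, and whose entropy penalty at temperature $\tau_K$ is $N\tau_K\log G$. Consequently

$$J(\pi^K)\le W_0^{\pi^K,\tau_K}\le W_0^{\tau_K}+\frac{\tau_K}{256}\le\inf(P)+2\gamma+\kappa+N\bar\tau(1+\log G).$$

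By (3.1), $1+\log G\le17+3\log(N/\varepsilon)\le17N/\varepsilon$. The three error terms are therefore at most $0.25\varepsilon$, $0.01\varepsilon$ and $0.17\varepsilon$. □

*Proof of Theorem 1.* By (2.4), each rule (3.3) is a $0$-improvement of its predecessor. Apply Proposition 4. □

The theorem limits how much of the information in $\mathcal G$ is worth having. Let $\mathcal H^0_t\subset\mathcal G_t$ be any increasing family such that $f(\cdot,u)$ is $\mathcal H^0_N$-measurable for each $u$; for instance, the family generated by the cost data. Let $\mathcal H_t^{k+1}$ be generated by $\mathcal H_t^k$ and the variables $E^sY$, where $s\le t$ and $Y$ is bounded and $\mathcal H^k_N$-measurable. Thus $\mathcal H^1$ contains forecasts of the data, $\mathcal H^2$ contains forecasts of later forecasts, and so on, as in the hierarchy of Hoover and Keisler [4].

**COROLLARY.** *With $K$ as in (3.2), restricting $(P)$ to $\mathcal H^K_t$-measurable decisions raises its optimal value by at most $\varepsilon/2$.*

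*Proof.* Suppose $\pi^{k-1}$ is adapted to $\mathcal H^{k-1}$. Averaging (2.9) for this rule over the decisions gives a bounded $\mathcal H_N^{k-1}$-measurable variable, and the function $W$ in (3.3) consists of conditional expectations of such variables. So $\pi^k$ is adapted to $\mathcal H^k$. It follows that the mean of the decision $u_t$ under $\pi^K$, for fixed $\omega$, is $\mathcal H^K_t$-measurable. By convexity, these mean decisions cost at most $J(\pi^K)$. □

## 4. SOLUTION BY SIMULATION

We now replace the expectations in (3.3) by sample means. Keep the parameters (3.1) and the value of $\delta$ in Proposition 4, and put

$$Q=1+256N\log G,\qquad M=\lceil GQ^2/\delta^2\rceil.$$

The rule $\hat\pi^0$ is uniform. For $k\ge1$, the vector $\hat\pi^k_t(h)$ at the history $\xi^t$ is computed recursively as follows.

a) For each $a\in\Gamma$, perform $M$ independent trials. In each trial, simulate a continuation of $\xi^t$ and execute $\hat\pi^{k-1}$ along it, starting after the decisions $(h,a)$. Record the quantity (2.9) with $\tau=\tau_k$.

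b) Let $\hat W(a)$ be the mean of the $M$ records, and return the vector $\rho^{\tau_k,\hat W}$.

Every recursive call uses fresh randomness. On standard Borel spaces a draw can be represented as a measurable function of the history and an independent uniform variable. Hence each $\hat\pi^k$ is a rule in the sense of Definition 1.

**THEOREM 2.** *For every problem $(P)$ satisfying (2.1) and every $0<\varepsilon\le\frac12$, one has $J(\hat\pi^K)\le\inf(P)+\varepsilon/2$. Executing $\hat\pi^K$ along a scenario takes at most*

$$\exp\big(C\sqrt N\log^2(N/\varepsilon)\big)\tag{4.1}$$

*operations. Within the same bound, $\inf(P)$ can be estimated with error at most $\varepsilon$, with probability at least $2/3$.*

The procedure uses values of $f$ only, not subgradients. It stores a number of observations and real numbers that is polynomial in $N/\varepsilon$, since only one trial is active at each level of the recursion.

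*Proof of Theorem 2.* Fix $k$, $t$, $\xi^t$ and $h$, and let $W=W_t^{\hat\pi^{k-1},\tau_k}(h,\cdot)$. The records for $a$ are independent, lie in $[0,Q]$, and have mean $W(a)$. Therefore $Z:=\max_a|\hat W(a)-W(a)|$ satisfies

$$\mathbf EZ\le\Big(\sum_a\operatorname{Var}\hat W(a)\Big)^{1/2}\le\frac Q2\sqrt{G/M}\le\frac\delta2.$$

For the returned vector $\rho$ we have

$$\langle\rho,W\rangle+\tau_kH(\rho)\le S_{\tau_k}\hat W+Z\le S_{\tau_k}W+2Z.$$

Thus $\hat\pi^k$ is a $\delta$-improvement of $\hat\pi^{k-1}$, and Proposition 4 applies. Note that $W$ is the exact value of the randomized rule $\hat\pi^{k-1}$, its own sampling errors included. No comparison with the rules (3.3) is needed.

Let $C_k\ge G$ bound the number of operations in one call of $\hat\pi^k$. A trial uses at most $N$ draws, $N$ calls of $\hat\pi^{k-1}$, one evaluation of $f$, and $O(NG)$ further operations. We may therefore take

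$$C_0=O(G),\qquad C_k=O(GMN)\,C_{k-1}.$$

Both $G$ and $M$ are bounded by fixed powers of $N/\varepsilon$. An execution makes $N$ calls, so (4.1) follows from (3.2).

Finally, average $f$ over $\lceil3/\varepsilon^2\rceil$ independent simulated executions. By Chebyshev's inequality, the average is within $\varepsilon/2$ of $J(\hat\pi^K)$ with probability at least $2/3$. □

To restore the constraints we use quantitative counterparts of the recourse and interior feasibility conditions of [13, Section 4].

**DEFINITION 3.** Problem $(P_{\rm sto})$ has *computable relatively complete recourse* if there is a measurable routine with the following property. Given $\xi^t$ and controls satisfying the constraints of the periods before $t$, it returns a control $u_t\in[0,1]^m$ satisfying the constraint of period $t$. A call to the routine counts as one operation.

The problem is *strictly feasible with margin $r$* if some nonanticipative control $\bar u$ satisfies $g_t\le-r$ almost surely for all $t$.

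**THEOREM 3.** *Suppose $(P_{\rm sto})$ satisfies (1.3), has computable relatively complete recourse, and is strictly feasible with margin $r$. Let $0<\varepsilon\le R$ and $0<r\le R$. Then there is a randomized nonanticipative policy that satisfies all the constraints, has expected cost at most $\inf(P_{\rm sto})+\varepsilon$, and can be executed along a scenario within the number of operations (1.4).*

The method needs the numbers $R$ and $r$, but it does not need to know $\bar u$.

*Proof of Theorem 3.* Let $\ell(u)$ be the sum in (1.1) and let $g(u)=\max_tg_t$. Both are convex in $u$, because the states are affine in $u$. Set

$$S=2RT,\qquad\alpha=\frac{\varepsilon}{2S},\qquad\beta=\alpha r,\qquad\tilde f=\ell+\frac S\beta(g+\beta)^+.$$

If $u$ is feasible, then $u'=(1-\alpha)u+\alpha\bar u$ satisfies $g(u')\le-\beta$ almost surely. Hence $E\tilde f(u')\le E\ell(u)+\alpha S$. Minimizing over all nonanticipative controls in the cube, we obtain

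$$\inf E\tilde f\le\inf(P_{\rm sto})+\varepsilon/2.\tag{4.2}$$

With $S'=2S+SR/\beta$, the function $f=(\tilde f+RT)/S'$ satisfies (2.1). Apply Theorem 2 to it with $N=mT$ and accuracy $\varepsilon/S'$. By (4.2), the resulting controls $u$ satisfy

$$E\tilde f(u)\le\inf(P_{\rm sto})+\varepsilon.$$

Follow these controls until the first period in which the proposed control would violate its constraint. From that period on, use the recourse routine. The controls $\hat u$ so obtained are feasible and nonanticipative.

If no violation is proposed, then $\ell(\hat u)=\ell(u)\le\tilde f(u)$. Otherwise $g(u)>0$, and $\ell(\hat u)\le\ell(u)+S\le\tilde f(u)$. This proves the bound on the expected cost.

Since $S'=2S+2S^2R/(r\varepsilon)$, we have $\log(mTS'/\varepsilon)\le C\log(2mTR^2/(r\varepsilon))$. So (4.1) gives (1.4). □

One motive of [13] was the passage to continuous time. On a mesh of width $1/T$, with $m$ fixed and with $R/r$ and $R/\varepsilon$ polynomial in $T$, the depth of nested simulation in Theorem 3 is $O(\sqrt T\log T)$.

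## 5. OPTIMALITY OF THE SQUARE ROOT

In this section only draws are counted. A method may be randomized and adaptive, and may compute without limit.

**THEOREM 4.** *Let $m\le T$, and let $N=mT$ be sufficiently large. There is a finite family of problems $(P_{\rm sto})$ with $n=N$, $R=1$, $g_t\equiv-1$ and polyhedral costs, differing only in the law of the observations, such that each of the following tasks requires at least*

$$\exp\big(c\sqrt N/\log N\big)$$

*draws in the worst case:*

a) *to estimate, for every problem in the family, the optimal value within $1/(5N)$ with probability at least $2/3$;*

b) *to produce, for every problem in the family, nonanticipative controls along a scenario with expected cost within $1/(10N)$ of the optimum.*

*Proof of Theorem 4.* We construct the family, compute its optimal values, and then show that its members are hard to tell apart.

Choose $q=2^d$ with $\sqrt N/4<q\le\sqrt N/2$. Put $j=\lfloor q/(4d)\rfloor$ and $p=jd\le q/4$. There will be $p$ rounds, divided into $j$ consecutive blocks of length $d$.

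In round $i$ a vector $v_i\in\mathbb F_2^d$ is observed. It is uniformly distributed outside the span of the earlier vectors of its block. Thus the vectors of each block form a basis, and every value of $v_i$ has conditional probability at most $2/q$. The possible sequences $(v_1,\dots,v_i)$ form a finite tree.

A member of the family is specified by a vector $s_0\in\mathbb F_2^d$ and a bit $b(v_1,\dots,v_i)$ at each node other than the root. These determine the *labels*

$$s_i=s_{i-1}+b(v_1,\dots,v_i)\,v_i.\tag{5.1}$$

Only the last label $s_p$ is observed, together with $v_p$.

The decisions are functions $y_0,\dots,y_p:\mathbb F_2^d\to[0,1]$, with $y_i$ chosen after the observation of round $i$. Define

$$\alpha_i=\max_s\big(y_i(s)-y_{i-1}(s)-y_{i-1}(s+v_i)\big)^+,\qquad\beta_i=\Big(\sum_sy_i(s)-1\Big)^+,$$

$$F=y_0(0)+1-y_p(s_p)+\sum_{i=1}^p(\alpha_i+\beta_{i-1}).\tag{5.2}$$

This is the same function of the observations and decisions for every member. It is convex and polyhedral in the decisions, and $0\le F\le2+pq\le N$. The cost is $F/N$.

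To put this in the form $(P_{\rm sto})$, allot $\lceil q/m\rceil$ periods to each $y_i$, with trivial observations after the first of them. Since $q\le\sqrt{mT}/2\le T/2$, the number of periods used is at most $(q/2)(q/m+1)\le T$. The remaining periods and controls are idle. The state stores all past controls, and the cost is charged in period $T$.

If $s_0\ne0$, take $y_i$ to be the indicator of $\{s_i\}$. For a fixed member this is nonanticipative, by (5.1), and it gives $F=0$.

Now let $s_0=0$, and consider any nonanticipative decisions. The pairs $\{s_i,s_i+v_i\}$ and $\{s_{i-1},s_{i-1}+v_i\}$ coincide, so

$$y_i(s_i)\le y_{i-1}(s_{i-1})+y_{i-1}(s_{i-1}+v_i)+\alpha_i.$$

Given the earlier rounds, the middle term on the right has expectation at most $(2/q)(1+\beta_{i-1})\le2/q+\beta_{i-1}$. Summing over $i$ gives

$$EF\ge1-2p/q\ge\tfrac12.$$

The optimal value is therefore $0$ if $s_0\ne0$, and at least $1/(2N)$ if $s_0=0$. A method for task (a) distinguishes the two cases with probability at least $2/3$.

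We next claim the following. For any $z\in\mathbb F_2^d$ and any set $X$ of fewer than $2^j$ leaves, the bits can be chosen so that, with root label $z$, every leaf in $X$ has label $0$.

The proof is by induction on the number $j$ of blocks. For $j=0$ the set $X$ is empty. For $j\ge1$, at most one node at the end of the first block has $2^{j-1}$ or more elements of $X$ in its subtree. If there is such a node, choose the bits on the path to it so that its label is $0$; this is possible because the vectors on the path form a basis. Set all bits below that node, and all remaining bits in the first block, equal to $0$. The induction hypothesis applies to each of the other subtrees, whatever its root label. This proves the claim.

Fix $z\ne0$, and choose the member at random, with independent uniform bits and with $s_0$ equal to $0$ or $z$ with equal probability. The labels are linear in $(s_0,b)$, and adding a fixed array of bits preserves the law of $b$. By the claim, the labels of any set of fewer than $2^j$ leaves have the same joint law for $s_0=0$ as for $s_0=z$.

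The vectors $v_i$ have the same law for every member, so we may regard their generation as part of the method's own randomness. Fix that randomness. Each draw then reveals at most the label of one adaptively chosen leaf. The probability of a given record of draws is the probability that the leaves named in it carry the recorded labels. With fewer than $2^j$ draws, this probability is the same for both values of $s_0$, and the method identifies $s_0$ with probability only $1/2$. Task (a) thus requires at least $2^j\ge\exp(c\sqrt N/\log N)$ draws.

Finally, suppose task (b) can be performed with $\nu$ draws, including any made in advance. Average the cost over $75N^2$ independent runs on simulated scenarios. By Chebyshev's inequality this performs task (a). Hence $75N^2(\nu+T)\ge2^j$, which gives the stated bound with a smaller $c$. □

*Remark 1.* The square root is due to convexity. Choose the least $d$ with $q=2^d\ge4N$, and use the same tree with $j=\lfloor N/d\rfloor-1$ blocks. Read each scalar decision as a bit. The first $d$ bits specify a vector $s_0'$, and one bit $b_i'$ in each round specifies $s_i'=s'_{i-1}+b_i'v_i$. Let the cost be $0$ if $s'_0\ne0$ and $s'_p=s_p$, and $1$ otherwise.

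The optimal value is $0$ if $s_0\ne0$. If $s_0=0$ it is at least $1-2p/q\ge\frac12$, because a nonzero difference $s'_{i-1}-s_{i-1}$ can vanish in round $i$ only if it equals $v_i$. By the argument above, problem $(P)$ without convexity requires $\exp(cN/\log N)$ draws even at constant accuracy.

*Remark 2.* The state dimension in Theorem 4 grows with $N$. For fixed $n$, Theorem 3 still applies, but we do not know whether its exponent $\sqrt T$ can be lowered. The logarithmic factors between Theorems 3 and 4 also remain to be determined.
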